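# A SHORT PROOF OF THE 0.5-WOLF THEOREM ALONG GENERIC DIRECTIONS IN MAP SPEAKER ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Ohki and Otsuka on maximum a posteriori (MAP) speaker adaptation with linear scoring: along a generic direction, each of finitely many speakers accepts exactly one of the feature vectors $x$ and $-x$ once $\|x\|$ is large enough. The proof applies one inequality twice and never approximates a mixture. The original statement is false as printed, and we prove it with three corrections. The radius depends on the direction, the widest component in that direction must be unique, and "exactly half" becomes "at least half" when the number of speakers is even. Counterexamples show that none of these can be omitted.

**Index Terms**— speaker recognition, wolf attack, MAP adaptation, Gaussian mixture, likelihood ratio

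## 1. INTRODUCTION

A biometric system with a low average error rate may still accept one well-chosen input as many different users. Such an input is called a wolf [1]. Ohki and Otsuka [2] found wolves in speaker verification based on MAP adaptation [3]. Write $\mathrm{AR}_t(x)$ for the fraction of speakers whose models accept the feature vector $x$ at threshold $t$. Their Theorem 1 states that, under linear scoring, there is a radius $\lambda_t$ such that

$$\mathrm{AR}_t(x)+\mathrm{AR}_t(-x)=1 \tag{1}$$

whenever $\|x\|\ge\lambda_t$, and that exactly half of these vectors are 0.5-wolves, meaning $\mathrm{AR}_t(x)\ge 0.5$. A footnote excludes directions that are orthogonal, in a suitable inner product, to a speaker's mean shift.

Read literally, this statement is false. The argument in [2] fixes a direction, treats one component as dominant, and obtains a radius that depends on the direction. We prove the theorem for every direction that has a unique widest component and is allowed by the footnote, and we call these directions generic. This paper makes two contributions.

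1. We prove (1) far enough out along every generic direction, for every positive threshold and every finite set of speakers. Of each such pair $\pm x$, at least one is a 0.5-wolf, and exactly one if the number of speakers is odd. The proof is self-contained and takes a few lines (Lemma 1 and Theorem 1).
2. We show how much of the printed statement survives. If the component covariances are distinct and adaptation moves every mean, one radius serves all but an arbitrarily small fraction of directions (Corollary 1). Section 4 shows that each of our corrections is needed.

## 2. PREVIOUS WORKS

To our knowledge, the only earlier proof of the theorem is the one in [2]. It replaces both mixtures in the log-likelihood ratio by their widest components, expands the result to a linear function of the scale, solves for the threshold crossing, and partitions the speakers. The first step is asserted without an estimate. Justifying it takes a two-sided approximation of each mixture at both ends of the line.

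We take from [2] the scaling of $x$, the choice of the widest component, and the linear form whose sign decides acceptance. The simplification is that only acceptance has to be proved, since *rejection of $-x$ is the same statement with the two models exchanged*. Acceptance needs only a one-sided bound, obtained by discarding positive terms. The approximation of the mixtures, its error terms, and the threshold calculation all drop out.

The tail comparison itself is classical. Teicher [4] ordered normal distributions by variance and then by mean to prove that finite mixtures are identifiable, and Yakowitz and Spragins [5] treated the multivariate case. Hill and Fox [6] showed that one component of a finite normal mixture overwhelms the others in each tail. Meinke and Hein [7] bounded a ratio of Gaussian mixtures by means of a single component of the denominator, as we do, in a setting where the denominator has strictly larger variances. Hein et al. [8] used scaling along almost every ray to make ReLU classifiers overconfident. Our proof invokes none of these results.

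## 3. VULNERABILITY IN MAP ADAPTATION

### 3.1. MAP Adaptation

The feature space is $\mathbb R^D$ and the speaker set $\mathcal U$ is finite and nonempty. Under linear scoring, adaptation may change the weights and means of the universal background model (UBM) but keeps its covariances. The UBM and the model of speaker $u$ are therefore

$$p(x)=\sum_{i=1}^M w_i\,\mathcal N(x\mid\mu_i,\Sigma_i),\qquad \widehat p(x\mid u)=\sum_{i=1}^M \widehat w_i^u\,\mathcal N(x\mid\widehat\mu_i^u,\Sigma_i), \tag{2}$$

with positive weights and positive definite $\Sigma_i$. The proofs in this section use nothing else about the adaptation rule.

### 3.2. Likelihood Ratio

Given a threshold $t>0$, we say that $u$ *accepts* $x$ if

$$\widehat L_u(x)=\frac{\widehat p(x\mid u)}{p(x)}>t .$$

This covers every real threshold on $\log\widehat L_u$. For $t\le0$ every vector would be accepted, and (1) would fail trivially.

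**Definition 1** ($\delta$-wolf, after [2]). Let $\mathrm{AR}_t(x)=\Pr[\widehat L_u(x)>t]$, with $u$ uniform on $\mathcal U$. The vector $x$ is a *$\delta$-wolf* if $\mathrm{AR}_t(x)\ge\delta$.

### 3.3. Wolf in Linear Scoring

For a unit vector $v$, put $q_i=v^\top\Sigma_i^{-1}v$. The smaller $q_i$ is, the wider the $i$-th component is along $v$.

**Definition 2** (generic direction). A unit vector $v$ is *generic* if $\min_i q_i$ is attained at a single index $k$, and

$$a_u(v)=(\widehat\mu_k^u-\mu_k)^\top\Sigma_k^{-1}v\ne0\quad\text{for all }u\in\mathcal U .$$

The first condition is used tacitly in Eq. (17) of [2], and the second is the footnote to that proof. Replacing $v$ by $-v$ preserves every $q_i$ and reverses the sign of $a_u$.

**Lemma 1.** *Let $f=\sum_i c_if_i$ and $g=\sum_i d_ig_i$ be finite mixtures with positive weights, where $f_i=\mathcal N(\cdot\mid m_i,\Sigma_i)$ and $g_i=\mathcal N(\cdot\mid n_i,\Sigma_i)$. Suppose that the unit vector $v$ satisfies $q_k<q_i$ for all $i\neq k$, and that $(n_k-m_k)^\top\Sigma_k^{-1}v>0$. Then $f(\lambda v)/g(\lambda v)\to0$ as $\lambda\to+\infty$.*

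*Proof.* Since $g\ge d_kg_k$,

$$\frac{f(\lambda v)}{g(\lambda v)}\le\sum_i\frac{c_if_i(\lambda v)}{d_kg_k(\lambda v)}=\sum_i\frac{c_if_i(0)}{d_kg_k(0)}\exp\Big(-\frac{q_i-q_k}{2}\lambda^2-b_i\lambda\Big), \tag{3}$$

where $b_i=(\Sigma_k^{-1}n_k-\Sigma_i^{-1}m_i)^\top v$. Every term tends to $0$, because $q_i>q_k$ for $i\ne k$ and $b_k>0$. □

**Theorem 1.** *Under linear scoring, for every $t>0$ and every generic $v$ there is $\lambda_t(v)>0$ with the following property. For every $x=\lambda v$ with $|\lambda|\ge\lambda_t(v)$, each speaker accepts exactly one of $x$ and $-x$. Hence*

$$\Pr[\widehat L_u(x)>t]+\Pr[\widehat L_u(-x)>t]=1. \tag{4}$$

*Exactly one of $x$ and $-x$ is a 0.5-wolf, unless $\mathrm{AR}_t(x)=0.5$, in which case both are. This exception cannot occur when $|\mathcal U|$ is odd.*

*Proof.* Fix $u$, write $\widehat p=\widehat p(\cdot\mid u)$, and let $v_u$ be the one of $\pm v$ with $a_u(v_u)>0$. Lemma 1 applies to $(f,g,v)=(p,\widehat p,v_u)$. It also applies to $(\widehat p,p,-v_u)$, because the two changes of sign cancel. Thus

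$$\widehat L_u(\lambda v_u)\to\infty\quad\text{and}\quad\widehat L_u(-\lambda v_u)\to0\qquad(\lambda\to+\infty). \tag{5}$$

So beyond some radius, $u$ accepts $\lambda v_u$ and rejects $-\lambda v_u$. Let $\lambda_t(v)$ be the largest of these finitely many radii. Averaging over $u$ gives (4). The last two claims follow because two numbers with sum $1$ are both at least $0.5$ only if both equal $0.5$, and $\mathrm{AR}_t(x)$ is a multiple of $1/|\mathcal U|$. □

This completes the proof of the main theorem. The same inequality gives a version with a single radius, in which "half" refers to surface measure.

**Corollary 1.** *Under linear scoring, suppose that the $\Sigma_i$ are pairwise distinct and that $\widehat\mu_i^u\ne\mu_i$ for all $i$ and $u$. Then almost every direction is generic. For all $t,\varepsilon>0$, there are a set $K=-K$ comprising at least a fraction $1-\varepsilon$ of the unit sphere and a radius $\lambda_t$ such that, for every $\lambda\ge\lambda_t$:*

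1. *the conclusions of Theorem 1 hold at every $x\in\lambda K$;*
2. *at least half of $\lambda K$ consists of 0.5-wolves, and exactly half if $|\mathcal U|$ is odd.*

*Proof.* A direction that is not generic is a zero of one of the forms $v^\top(\Sigma_i^{-1}-\Sigma_j^{-1})v$ with $i\neq j$, or $(\widehat\mu_i^u-\mu_i)^\top\Sigma_i^{-1}v$. These are finitely many nonzero homogeneous polynomials, so their zeros form a null subset of the sphere.

Let $K_\eta$ be the set of generic $v$ with $q_i-q_k\ge\eta$ for all $i\ne k$ and $|a_u(v)|\ge\eta$ for all $u$. These closed symmetric sets increase to the set of generic directions as $\eta\downarrow0$. Choose $K=K_\eta$ to cover a fraction at least $1-\varepsilon$ of the sphere.

In both uses of (3), we then have $q_i-q_k\ge\eta$ for $i\ne k$ and $b_k\ge\eta$. The $b_i$ are bounded on the sphere, and the constant factors take only finitely many values. So (5) is uniform over $v\in K$, which proves the first claim.

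Finally, $x\mapsto-x$ preserves surface measure on $\lambda K$. It maps the vectors that are not 0.5-wolves into the set of 0.5-wolves, and onto that set if $|\mathcal U|$ is odd. This proves the second claim. □

## 4. COUNTEREXAMPLES

### 4.1. The Statement as Printed

In dimension at least two, the printed statement fails for every system of the form (2).

**Proposition 1.** *Let $D\ge2$ and $r>0$. If (1) holds throughout $\Omega=\{x:\|x\|\ge r\}$, then every vector of $\Omega$ is a 0.5-wolf, so it is not true that exactly half are.*

*Proof.* The function $\mathrm{AR}_t$ is an average of indicators of open sets, so it is lower semicontinuous. By (1), it is also upper semicontinuous on $\Omega$. A continuous function with finitely many values on the connected set $\Omega$ is constant, and (1) forces the constant to be $0.5$. □

### 4.2. Necessity of the Three Corrections

The following systems arise from MAP adaptation [3] of the means alone, with adaptation coefficient $1/2$ and one enrollment frame $y$ per speaker, so that $\widehat\mu_i^u=(\mu_i+y)/2$. The vectors we test all satisfy the footnote in [2].

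**Example 1** (the radius depends on the direction). Take $D=2$, the UBM $\mathcal N(0,I)$, one speaker with $y=(2,0)$, and $t=1$. Then $\widehat L_u(x)=e^{x_1-1/2}$. The vectors $x=(1/4,s)$ have generic directions and arbitrarily large norm, yet both $x$ and $-x$ are rejected. No single radius serves all generic directions.

**Example 2** (the widest component must be unique). Take $D=1$, the UBM $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$, and one speaker with $y=0$. The adapted means are $\pm1/2$, so

$$\widehat L_u(x)=e^{3/8}\,\frac{\cosh(x/2)}{\cosh x}\longrightarrow0\qquad(x\to\pm\infty).$$

For every $t>0$, the left side of (1) is $0$ for all large $|x|$.

**Example 3** (parity matters). Take $D=1$, the UBM $\mathcal N(0,1)$, two speakers with $y=\pm2$, and $t=1$. The likelihood ratios are $e^{\pm x-1/2}$, so each $x$ with $|x|>1/2$ is accepted by exactly one speaker. All of these vectors are 0.5-wolves, rather than half of them.

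## 5. CONCLUSION

Along generic directions, the theorem of Ohki and Otsuka follows from the single bound (3), applied once as it stands and once with the models exchanged and the direction reversed. The printed statement needs three corrections, but its security conclusion is intact. Under linear scoring, an attacker who can submit arbitrary feature vectors impersonates every registered speaker within two trials, by presenting a sufficiently long vector in a generic direction and then its negative.
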